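\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Sharp gap-free localization of the Rayleigh quotient iteration
for self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Krylov--Weinstein interval of a unit vector is centered at its Rayleigh
quotient (RQ) and has the norm of the residual as its radius. We prove that all
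such intervals produced by the exact Rayleigh quotient iteration lie in the
first one, stretched by the factor $\sqrt2$, and that this factor is optimal.
The operator is any self-adjoint operator, bounded or not, and the initial vector
is any unit vector in its domain. More strongly, the total variation of the RQs
plus the current residual norm never exceeds $\sqrt2$ times the initial residual
norm. We use this to extend the global convergence theorems of Parlett and Kahan
and of Batterson and Smillie to operators with arbitrary spectrum. Unless the
iteration stops at a point of the spectrum, the RQs converge. In a separable
space, their limit is in the spectrum for almost every initial vector, with
respect to any nondegenerate Gaussian measure on the domain. The bound holds,
with an additional error term, for inexact solves. No dimension-free bound of
this kind holds for normal matrices.
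\end{abstract}

\noindent\textbf{AMS subject classifications.} 65F15, 65J10, 47A75, 15A42.

\section{Introduction}\label{sec:intro}

Throughout, $A$ is a self-adjoint operator, possibly unbounded, with domain $\DD$
and spectrum $\Sigma(A)$. It acts in a real or complex Hilbert space $\HH$, whose
inner product is linear in the first argument. The Rayleigh quotient (RQ) and the
residual of a nonzero $x\in\DD$ are
\[
\rho(x)=\frac{\ip{Ax}{x}}{\ip{x}{x}},\qquad r(x)=Ax-\rho(x)x .
\]
Given a unit vector $x_0\in\DD$, the Rayleigh quotient iteration (RQI) produces
unit vectors $x_k$ by
\begin{equation}\label{eq:rqi}
(A-\rho_k)x_{k+1}=\tau_kx_k,\qquad \rho_k=\rho(x_k),\qquad \tau_k>0 .
\end{equation}
It stops at $x_k$ if $\rho_k\in\Sigma(A)$. We write
\[
\sigma_k=\|r(x_k)\|,\qquad V_k=\sum_{j=0}^{k-1}|\rho_{j+1}-\rho_j| .
\]

Before the first step, the Krylov--Weinstein bound guarantees a point of the
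spectrum in $[\rho_0-\sigma_0,\rho_0+\sigma_0]$. We ask whether the iteration has
to stay near this interval. The difficulty of predicting the limit is a well
known drawback of the RQI. The remedies known to us either require information
about the spectrum or change the method.

We show that the two computable numbers $\rho_0$ and $\sigma_0$ confine the whole
unmodified iteration:
\begin{equation}\label{eq:main}
V_k+\sigma_k\le\sqrt2\,\sigma_0
\end{equation}
whenever $x_k$ is defined. The constant $\sqrt2$ cannot be reduced. No spectral
gap, dimension, or norm of $A$ enters, and $x_0$ need not be close to an
eigenvector. The bound cannot be obtained by summing a geometric series of
residual norms, since the RQI may take arbitrarily many steps while barely
reducing the residual. Bound \eqref{eq:main} also takes over the role of
compactness in the classical convergence theory, which lets us extend that theory
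to all self-adjoint operators.

Our starting point is the work of Zhu, Argentati, and Knyazev \cite{zak}. They
express the change of the RQ between two vectors through the residuals projected
on the span of these vectors, and suggest applying such results to eigenvalue
solvers. We take the span of two consecutive iterates. The projected residual
describes one step exactly. The new ingredient is a relation between two steps,
which shows that the part of the residual discarded by the projection controls
the departure of the RQI from its two-dimensional behavior.

Section~\ref{sec:review} recalls what is known. The identities for one and two
steps are in section~\ref{sec:id}. In section~\ref{sec:bounds}, we prove
\eqref{eq:main} and examine its sharpness. Section~\ref{sec:conv} treats global
convergence, and section~\ref{sec:inexact} treats inexact solves.

\section{Short review of known results for the RQI}\label{sec:review}

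The local cubic convergence of the RQI was analyzed by Ostrowski \cite{ostrowski}.
The global theory for Hermitian matrices is due to Parlett and Kahan \cite{pk};
see also \cite[Chapter~4]{parlettbook}. The RQs converge, either to an eigenvalue
or to the midpoint between two eigenvalues, and the second regime is unstable.
Batterson and Smillie \cite{bs} prove that it occurs only for a set of initial
vectors of measure zero. These arguments use the compactness of the unit sphere
and the finiteness of the spectrum. Their quantitative basis is
\begin{equation}\label{eq:classical}
(\rho_{k+1}-\rho_k)^2+\sigma_{k+1}^2=\tau_k^2\le\sigma_k^2 ,
\end{equation}
which has a counterpart for normal matrices \cite{parlett74}. It bounds the sum of
the \emph{squares} of the changes of the RQ. This gives only
$|\rho_k-\rho_0|\le\sqrt k\,\sigma_0$, and for an unbounded operator it does not
even exclude $\rho_k\to\infty$.

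Localization of the limit is studied by Szyld \cite{szyld}, Beattie and Fox
\cite{bf}, and Pantazis and Szyld \cite{ps}, who use information on the location
of eigenvalues or combine the RQI with other iterations. Friess, Gilbert, and
Scheichl \cite{fgs} steer the iteration by a complex modification of the shift.
For local results on the inexact RQI, see \cite{jia,notay}. The identities of
\cite{zak} have been developed into bounds for pairs of subspaces in
\cite{msz,zk}. We are not aware of an earlier bound of $|\rho_k-\rho_0|$ by an
absolute multiple of $\sigma_0$.

The classical two-dimensional case guides our proof. Let $A=\diag(1,-1)$, and let
the squared moduli of the components of $x_0$ be proportional to $e^{\eta}$ and
$e^{-\eta}$. Then $\rho_0=\tanh\eta$, and a step multiplies their ratio
$e^{2\eta}$ by $(1+\rho_0)^2/(1-\rho_0)^2=e^{4\eta}$. Hence
\begin{equation}\label{eq:2d}
\rho_k=\tanh(3^k\eta),\qquad \sigma_k=1/\cosh(3^k\eta).
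\end{equation}
The point $(\rho_k,\sigma_k)$ moves along the unit semicircle, in agreement with
\cite[Lemma~3.4]{zak}.

\section{Key identities for the RQI}\label{sec:id}

Here $x\in\DD$ is a unit vector with $\rho=\rho(x)\notin\Sigma(A)$, so that
$\sigma=\|r(x)\|>0$. A prime marks the quantities that belong to the next iterate
$x'$. We put $S=\spn\{x,x'\}$ and denote the orthogonal projector on $S$ by $P_S$.

\subsection{Identities for one step}

Let $q=r(x)/\sigma$ and $w=\sigma(A-\rho)^{-1}x$. The vectors $x$ and $q$ are
orthonormal, $\ip{w}{q}=1$, and $h=\ip{w}{x}$ is real. Thus
\begin{equation}\label{eq:w}
w=hx+q+z,\qquad z\perp x,\quad z\perp q .
\end{equation}
We introduce the scalars
\begin{equation}\label{eq:scalars}
v=\|z\|,\qquad g=\sqrt{1+v^2},\qquad t=h/g,\qquad s=\sqrt{1+|t|^2}.
\end{equation}
Then $\|w\|=gs$, so $x'=w/(gs)$, and the factor in \eqref{eq:rqi} is
$\tau=\sigma/(gs)$. In particular,
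\begin{equation}\label{eq:wq}
\|w-q\|^2=\sigma^2/\tau^2-1 .
\end{equation}

\begin{lemma}\label{lem:one}
We have $\dim S=2$, $\|P_Sr(x)\|=\sigma/g$, and
\begin{equation}\label{eq:one}
\sigma=gs^2\sigma',\qquad \rho'-\rho=t\sigma',\qquad q'=sx-tx' .
\end{equation}
In particular, $x'$ and $q'$ form an orthonormal basis of $S$.
\end{lemma}
\begin{proof}
The vectors $x$ and $(q+z)/g$ form an orthonormal basis of $S$, so
$\|P_Sq\|=1/g$. Since $\ip{x}{x'}=t/s$, the vector $p=sx-tx'$ is orthogonal to
$x'$ and has norm one. It remains to compare the two orthogonal decompositions
\[
(\rho'-\rho)x'+r(x')=(A-\rho)x'=\tau x=\frac{\sigma}{gs^2}\,(tx'+p).\qedhere
\]
\end{proof}

Since $\tau=s\sigma'$, Lemma~\ref{lem:one} contains \eqref{eq:classical}. The
number $|t|$ is the cotangent of the acute angle $\angle\{x,x'\}$. For $t\ne0$,
the lemma therefore gives
\[
|\rho'-\rho|=\bigl(\|P_Sr(x)\|-\|P_Sr(x')\|\bigr)\tan\angle\{x,x'\},
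\]
so an RQI step attains the lower bound of \cite[Theorem~3.7]{zak}.

\subsection{A relation between two steps}

\begin{lemma}\label{lem:two}
There is a vector $y\perp S$ with $\|y\|=s^3v$ such that
\begin{equation}\label{eq:Aq}
(A-\rho')q'=\sigma'\bigl(x'-(3t+t^3)q'+y\bigr).
\end{equation}
If also $\rho'\notin\Sigma(A)$, then
\begin{equation}\label{eq:two}
|h'-(3t+t^3)|\le s^3vv' .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:one}, $q'\in\DD$ and
\[
(A-\rho')q'=s(\sigma q-t\sigma'x)-t\sigma'q'
=\sigma'\bigl(gs^3q-t^2x'-2tq'\bigr).
\]
From $\ip{q}{x'}=1/(gs)$ and $\ip{q}{q'}=-t/(gs)$ we get
$gs^3P_Sq=s^2(x'-tq')$. This gives \eqref{eq:Aq} with $y=gs^3(I-P_S)q$, and
$\|(I-P_S)q\|=\sqrt{1-g^{-2}}=v/g$.

Now take the inner product of \eqref{eq:Aq} with $w'=h'x'+q'+z'$. The left-hand
side becomes $\sigma'\ip{q'}{x'}=0$. Hence $h'-(3t+t^3)+\ip{y}{z'}=0$, which
implies \eqref{eq:two}.
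\end{proof}

If $\dim\HH=2$, then $v=v'=0$ and $h'=3h+h^3$. With $h=2\sinh\eta$, this is the
tripling of $\eta$ in \eqref{eq:2d}. In general, a deviation from this law
requires $v>0$ and $v'>0$, and then the residual shrinks by the extra factors $g$
and $g'$. We show next that the extra shrinking compensates for the deviation.

\section{New a posteriori bounds for the RQI}\label{sec:bounds}

We fix $0<\theta\le1$ and write $\theta=\sinh\eta_*$. For $a=2\sinh\eta\ge0$, let
\[
u(a)=\begin{cases}\cosh(\eta_*-\eta)-1,& a\le2\theta,\\ 0,& a\ge2\theta.\end{cases}
\]
The proof uses the potential
\begin{equation}\label{eq:Phi}
\Phi=\sigma\Bigl(1+\frac{u(|h|)}{g^2}\Bigr)
=\|r(x)\|+u(|h|)\,\frac{\|P_Sr(x)\|^2}{\|r(x)\|}.
\end{equation}
The function $u$ is chosen so that $\Phi+\theta\rho$ is constant on the arc
$0\le\eta\le\eta_*$ of the semicircle in section~\ref{sec:review}.

\subsection{Two scalar lemmas}

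\begin{lemma}\label{lem:u}
The function $u$ is convex and nonincreasing, with
$u(0)=\sqrt{1+\theta^2}-1<0.42$. The function $\sqrt u$ has a Lipschitz constant
$\ell$ with $\ell^2<0.151$. For all $t\ge0$,
\begin{equation}\label{eq:u2d}
(1+t^2)\bigl(1+u(t)\bigr)-\theta t\ge1+u(3t+t^3).
\end{equation}
\end{lemma}
\begin{proof}
For $a<2\theta$, we have $\sqrt{u(a)}=\sqrt2\sinh\bigl((\eta_*-\eta)/2\bigr)$, so
\[
\frac{d}{da}\sqrt{u(a)}
=-\frac{\sqrt2\,\cosh\bigl((\eta_*-\eta)/2\bigr)}{4\cosh\eta}.
\]
This derivative is negative and increasing. Hence $\sqrt u$, and with it $u$, is
convex and nonincreasing on $[0,\infty)$. The value at $a=0$ gives
$\ell^2=(1+\cosh\eta_*)/16\le(1+\sqrt2)/16<0.151$.

If $t\ge2\theta$, then \eqref{eq:u2d} reads $1+t^2-\theta t\ge1$, which is true.
Otherwise, let $t=2\sinh\eta$. Then
\[
3t+t^3=2\sinh3\eta,\qquad 1+t^2=\frac{\cosh3\eta}{\cosh\eta},\qquad
t=\cosh3\eta\,(\tanh3\eta-\tanh\eta),
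\]
and $1+u(t)=\cosh\eta\,(\cosh\eta_*-\theta\tanh\eta)$. The left-hand side of
\eqref{eq:u2d} is therefore $\cosh(\eta_*-3\eta)$. This equals the right-hand side
if $3\eta\le\eta_*$. If $3\eta>\eta_*$, the right-hand side is $1$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $t,v,v'\ge0$, let $s=\sqrt{1+t^2}$, $g=\sqrt{1+v^2}$, $g'=\sqrt{1+v'^2}$, and
\[
M=3t+t^3,\qquad L=s^2\Bigl(g+\frac{u(gt)}{g}\Bigr)-\theta t .
\]
Then for every $a\ge\max\{0,\,M-s^3vv'\}$,
\begin{equation}\label{eq:scalar}
L\ge1+\frac{u(a)}{g'^2}.
\end{equation}
In particular, $L\ge1$.
\end{lemma}
\begin{proof}
If $g\ge8/5$, then
\[
L\ge g(1+t^2)-t\ge g-\frac1{4g}>1.44>1+u(0),
\]
and \eqref{eq:scalar} follows. So let $1\le g\le8/5$.

We first bound $L$ from below. Convexity gives $u(t)\le u(gt)/g+(1-1/g)u(0)$.
Together with \eqref{eq:u2d}, this yields
\begin{equation}\label{eq:Llow}
L\ge1+u(M)+s^2(g-1)\Bigl(1-\frac{0.42}{g}\Bigr).
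\end{equation}

Next we bound $u(a)$ from above. Let $m=1$ if $M\le2\theta$, and $m=2\theta/M$
otherwise. Then $u(mM)=u(M)$ and $a\ge ma\ge mM-ms^3vv'$. By Lemma~\ref{lem:u} and
the Cauchy--Schwarz inequality,
\[
\sqrt{u(a)}\le\sqrt{u(M)}+\ell ms^3vv'
\le g'\sqrt{u(M)+\ell^2m^2s^6v^2}.
\]
We claim that $ms^2\le1.36$. This is clear for $t\le3/5$. For $t\ge3/5$, we have
$ms^2\le2(1+t^2)/(3t+t^3)$. The last function decreases, since its derivative is
$-2(3+t^4)/M^2$, and at $t=3/5$ it equals $2.72/2.016<1.36$. This proves the
claim. Since $0.151\cdot1.36^2<0.28$ and $v^2=g^2-1$, we obtain
\begin{equation}\label{eq:uup}
\frac{u(a)}{g'^2}\le u(M)+0.28\,s^2(g-1)(g+1).
\end{equation}

By \eqref{eq:Llow} and \eqref{eq:uup}, it suffices to check that
$0.28(g+1)+0.42/g\le1$ on $[1,8/5]$. This function of $g$ is convex, and its
values at the endpoints are $0.98$ and $0.9905$.
\end{proof}

\subsection{The main bound}

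\begin{theorem}\label{thm:main}
Let $A$ be self-adjoint, and let $x_0\in\DD$ be a unit vector. For every $k$ such
that $x_k$ is defined by \eqref{eq:rqi}, and every $0<\theta\le1$,
\begin{equation}\label{eq:family}
\theta V_k+\sigma_k\le\sqrt{1+\theta^2}\,\sigma_0 .
\end{equation}
For each $\theta$, the constant is optimal, even for $2\times2$ matrices and with
$|\rho_k-\rho_0|$ in place of $V_k$.
\end{theorem}
\begin{proof}
The case $k=0$ is trivial. Consider one step, and let $L$ be as in
Lemma~\ref{lem:scalar}, with $|t|$ in place of $t$. By \eqref{eq:one} and
\eqref{eq:Phi},
\[
\Phi-\theta|\rho'-\rho|=\sigma'L .
\]
The right-hand side is always at least $\sigma'$. If $\rho'\notin\Sigma(A)$, then
\eqref{eq:two} allows the choice $a=|h'|$ in \eqref{eq:scalar}, so the right-hand
side is at least $\Phi'$. We use the second estimate for the first $k-1$ steps and
the first estimate for the last step. Summing gives
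\[
\theta V_k+\sigma_k\le\Phi_0\le\bigl(1+u(0)\bigr)\sigma_0
=\sqrt{1+\theta^2}\,\sigma_0 .
\]

For optimality, take $\eta=3^{-k}\eta_*$ in \eqref{eq:2d}. Then
$\theta\rho_k+\sigma_k=\sqrt{1+\theta^2}$, while $\rho_0\to0$ and $\sigma_0\to1$
as $k\to\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, bound \eqref{eq:main} holds, and
\begin{equation}\label{eq:nest}
[\rho_k-\sigma_k,\;\rho_k+\sigma_k]\subseteq
[\rho_0-\sqrt2\,\sigma_0,\;\rho_0+\sqrt2\,\sigma_0].
\end{equation}
The factor $\sqrt2$ is optimal in both. If $\sigma_k\ge\sigma_0/\sqrt2$, then also
\begin{equation}\label{eq:circle}
V_k^2+\sigma_k^2\le\sigma_0^2 .
\end{equation}
\end{corollary}
\begin{proof}
The first statements are the case $\theta=1$. If $\sigma_k=\sigma_0$, then $V_k=0$
by \eqref{eq:classical}. If $\sigma_0/\sqrt2\le\sigma_k<\sigma_0$, then
\eqref{eq:circle} is \eqref{eq:family} with
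$\theta=\sqrt{\sigma_0^2-\sigma_k^2}/\sigma_k\le1$.
\end{proof}

Summing \eqref{eq:classical} gives
$\sum_{j<k}(\rho_{j+1}-\rho_j)^2+\sigma_k^2\le\sigma_0^2$. In its range of
validity, \eqref{eq:circle} replaces this sum of squares with the square of the
sum of absolute values, at no cost.

\begin{remark}
Any iterate can serve as $x_0$, so the enclosure \eqref{eq:nest} can be updated at
every step. It covers Hermitian pencils $K-\lambda B$ with $B>0$, by taking
$A=B^{-1}K$ in the $B$-inner product. It also covers the QR algorithm with the RQ
shift on an unreduced Hermitian tridiagonal matrix $T$ of order $n$, which
performs the RQI from the last coordinate vector \cite[Chapter~8]{parlettbook}.
There $\rho_k$ and $\sigma_k$ are the current values of $T_{nn}$ and
$|T_{n,n-1}|$. So, before deflation or an exact shift occurs, the Gershgorin
interval of the last row stays within the initial one stretched by $\sqrt2$.
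\end{remark}

\subsection{Limits to further improvement}

The first example shows that the initial interval must be stretched even to
contain the limit alone.

\begin{example}\label{ex:out}
Let $A=\diag(-1,2/3,1)$, and let the squared components of $x$ be proportional to
$(1-b,\,2c,\,1+b)$. Then
\[
\rho=\frac{b+2c/3}{1+c},\qquad \rho^2+\sigma^2=\frac{1+4c/9}{1+c}.
\]
Near $(b,c)=(0,0)$, an RQI step is a smooth map of the form
\[
b'=\bigl(3+o(1)\bigr)b+\bigl(\tfrac43+o(1)\bigr)c,\qquad
c'=\bigl(\tfrac94+o(1)\bigr)c .
\]
The origin is thus an attracting fixed point of the local inverse map. In its
basin, choose a point $(b,0)$ with $b>0$ whose forward orbit \eqref{eq:2d} avoids
$\rho_k=2/3$. This orbit converges to the eigenvalue $1$. By continuity and local
convergence, so does the orbit of $(b,c)$ for a small $c>0$.

Now follow the orbit of this $(b,c)$ backward. It tends to the origin with $c>0$,
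and
\[
\frac bc=\bigl(\tfrac34+o(1)\bigr)\frac{b'}{c'}-\tfrac49+o(1).
\]
Hence $b/c\to-16/9$ along the backward orbit, which gives
$\rho+\sigma=1-\frac{25}{18}c+o(c)$. Starting far enough back, we have
$\rho_0+\sigma_0<1=\lim\rho_k$.
\end{example}

The second example shows that self-adjointness is essential. In particular,
\eqref{eq:main} does not follow from \eqref{eq:classical} with any constant.

\begin{example}\label{ex:normal}
Let $A$ be the diagonal matrix of order $2n+1$ with the eigenvalues $n$ and
$j\pm i\sqrt{3(n-j)}$, $0\le j<n$. Let a unit vector give the total weight
$\omega_j$ to the eigenvalues with real part $j$, split equally between
conjugates. Its RQ is $\rho=\sum_jj\omega_j$. Up to normalization, an RQI step
divides $\omega_j$ by
\[
d_j=(j-\rho)^2+3(n-j),\qquad\text{where}\quad d_j-d_{j+1}=2(\rho-j+1).
\]
We claim that for each $m\le n$ there are initial weights supported on
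$\{0,\dots,m\}$, with $\omega_0$ arbitrarily close to $1$, for which
$\omega_m\to1$. This is trivial for $m=0$. If it holds for $m<n$, then after
finitely many steps
\[
\sum_{j<m}(m-j)\omega_j<\omega_m/2 .
\]
This remains true at that step if we add a sufficiently small initial weight
$\omega_{m+1}>0$. The inequality implies $\rho>m-1/2$, so $d_j\ge d_{j+1}+1$ for
$j\le m$. It therefore persists at all later steps, and
$\omega_j/\omega_{m+1}\to0$ for $j\le m$. The claim follows.

For $m=n$, the RQs converge to the eigenvalue $n$, while $(\rho_0,\sigma_0)$ is
arbitrarily close to $(0,\sqrt{3n})$. The ratio $|n-\rho_0|/\sigma_0$ thus
approaches $\sqrt{n/3}$.
\end{example}

\section{Global convergence for arbitrary self-adjoint operators}\label{sec:conv}

Let $E$ be the spectral measure of $A$, and let $\Sigma_0\subseteq\Sigma(A)$ be
the support of the measure $\ip{E(\cdot)x_0}{x_0}$. The next theorem extends the
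alternative of Parlett and Kahan \cite{pk}. Its new part is the existence and the
location of the limit. Once these are known, the classical arguments adapt.

\begin{theorem}\label{thm:alt}
Let $A$ be self-adjoint, and suppose that the RQI from a unit vector $x_0\in\DD$
never stops. Then $\rho_k\to\lambda$ and $\sigma_k\to\sigma_\infty$, where
$|\lambda-\rho_0|+\sigma_\infty\le\sqrt2\,\sigma_0$.
\begin{enumerate}
\item[(i)] If $\sigma_\infty=0$, then $\lambda\in\Sigma_0$. If, in addition,
$\lambda$ is isolated in $\Sigma(A)$, then $E(\{\lambda\})x_0$ is an eigenvector,
its angle with $x_k$ tends to zero, and $\sigma_{k+1}=O(\sigma_k^3)$.
\item[(ii)] If $\sigma_\infty>0$, then the interval
$(\lambda-\sigma_\infty,\lambda+\sigma_\infty)$ is disjoint from $\Sigma_0$, and
both of its endpoints belong to $\Sigma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sequence $\rho_k$ has finite total variation by \eqref{eq:main}, and
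$\sigma_k$ is nonincreasing. This gives the limits and the inequality. All $x_k$
lie in the range of $E(\Sigma_0)$.

(i) We have $(A-\lambda)x_k\to0$, so $\lambda\in\Sigma_0$. Suppose that the rest
of the spectrum is at distance at least $2\gamma>0$ from $\lambda$, and let
$P=E(\{\lambda\})$. For large $k$, we have $|\rho_k-\lambda|\le\gamma$, and thus
$\|(I-P)x_k\|\le\sigma_k/\gamma\to0$. Since $Px_k$ is a multiple of $Px_0$, the
statement on the vectors follows. Next,
\[
|\rho_k-\lambda|=|\ip{(A-\lambda)x_k}{(I-P)x_k}|
\le\bigl(\sigma_k+|\rho_k-\lambda|\bigr)\sigma_k/\gamma ,
\]
so $|\rho_k-\lambda|=O(\sigma_k^2)$. Applying $P$ to \eqref{eq:rqi} gives
$\tau_k=O(\sigma_k^2)$. Finally,
$\sigma_{k+1}\le\|(A-\lambda)x_{k+1}\|\le2\tau_k\|(I-P)x_k\|=O(\sigma_k^3)$.

(ii) By \eqref{eq:classical}, $\tau_k\to\sigma_\infty$. Then \eqref{eq:wq} gives
$x_{k+1}-q_k\to0$. From $(A-\rho_k)x_k=\sigma_kq_k$ and \eqref{eq:rqi}, we obtain
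\[
(A-\lambda\mp\sigma_\infty)(x_k\pm x_{k+1})\to0,\qquad
\|x_k\pm x_{k+1}\|\to\sqrt2 .
\]
Hence $\lambda\pm\sigma_\infty\in\Sigma_0$. Let $J$ be a compact interval inside
$(\lambda-\sigma_\infty,\lambda+\sigma_\infty)$. By \eqref{eq:rqi}, there is
$c>1$ such that $\|E(J)x_{k+1}\|\ge c\|E(J)x_k\|$ for large $k$. These norms are
bounded, so $E(J)x_k=0$ for large $k$, and then $E(J)x_0=0$.
\end{proof}

We now show that case (ii) is exceptional. The endpoints in (ii) need not be
eigenvalues, so there may be no periodic orbit at which to linearize. We compare
two orbits directly instead. The underlying instability is the classical one of
\cite{bs,pk}, and \eqref{eq:circle} makes the estimates uniform.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\epsilon>0$ with the following property. Let
$\Sigma(A)\cap(-1,1)=\emptyset$, and let $\X$ be the set of nonzero vectors in
$\DD$ from which, after normalization, the RQI never stops, $\rho_k\to0$, and
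$\sigma_k\to1$. If $x,y\in\X$ are unit vectors with residual norms at most
$\sqrt{1+\epsilon^2}$, then
\[
|\rho(x)-\rho(y)|\le\tfrac13\|x-y\| .
\]
\end{lemma}
\begin{proof}
Let $\epsilon\le1/2$. All implied constants below are absolute. The set of unit
vectors described in the lemma is invariant under the RQI. For such a vector $x$,
bound \eqref{eq:circle} with $k\to\infty$ gives $|\rho(x)|\le\epsilon$. Put
\[
R_x=(A-\rho(x))^{-1},\qquad \tau_x=1/\|R_xx\|,\qquad f(x)=\ip{R_xx}{x},
\]
so that $x'=\tau_xR_xx$ and $\rho(x')=\rho(x)+\tau_x^2f(x)$. By
\eqref{eq:classical}, $1\le\tau_x^2\le1+\epsilon^2$. Then \eqref{eq:wq} gives
$\|w-q\|\le\epsilon$. Since $R_xx=w/\sigma$ and $Ax=\rho x+\sigma q$, we have
\begin{equation}\label{eq:small}
\|R_x\|\le\frac1{1-\epsilon},\qquad \|R_xx-Ax\|=O(\epsilon),\qquad
f(x)=O(\epsilon).
\end{equation}
The same holds for $y$.

Let $\delta=\rho(x)-\rho(y)$, so $|\delta|\le2\epsilon$. Suppose that
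$\|x-y\|<3|\delta|$. The identity $R_x-R_y=\delta R_xR_y$ gives
$\|R_xx-R_yy\|\le(4+O(\epsilon))|\delta|$. Consequently,
\[
\|x'-y'\|\le2\tau_x\|R_xx-R_yy\|\le\bigl(8+O(\epsilon)\bigr)|\delta|,
\]
and also $\tau_x^2-\tau_y^2=O(|\delta|)$ and
$\re\ip{R_xx}{R_yy}=1+O(\epsilon)$. The same identity gives
\[
f(x)-f(y)=\re\ip{R_xx+R_yy}{x-y}+\delta\re\ip{R_xx}{R_yy}.
\]
Since $\re\ip{Ax+Ay}{x-y}=\delta$, it follows from \eqref{eq:small} that
$f(x)-f(y)=(2+O(\epsilon))\delta$. Therefore
\[
\delta'=\delta+\tau_x^2\bigl(f(x)-f(y)\bigr)+(\tau_x^2-\tau_y^2)f(y)
=\bigl(3+O(\epsilon)\bigr)\delta .
\]
For small $\epsilon$, we get $\|x'-y'\|<3|\delta'|$ and
$|\delta'|\ge2|\delta|>0$. The argument can be repeated indefinitely, which
contradicts the bound $2\epsilon$ on the difference of the RQs.
\end{proof}

We equip $\DD$ with the graph norm and regard it as a real Hilbert space. A
Gaussian measure on $\DD$ is called nondegenerate if every nonzero continuous
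real linear functional has positive variance. For such a measure on a separable
space, we use three standard facts \cite{bogachev}. Proper closed subspaces are
null sets. The Cameron--Martin space is dense. A Borel set is null if it meets
every line parallel to a given nonzero Cameron--Martin vector in a set of length
zero.

\begin{theorem}\label{thm:ae}
Let $A$ be self-adjoint in a separable Hilbert space, and let $x$ have a
nondegenerate Gaussian distribution on $\DD$. With probability one, the RQI from
$x_0=x/\|x\|$ either stops with $\rho_k=\lambda$, or satisfies $\rho_k\to\lambda$
and $\sigma_k\to0$, where
\[
\lambda\in\Sigma(A),\qquad |\lambda-\rho_0|\le\sqrt2\,\sigma_0 .
\]
\end{theorem}
\begin{proof}
We must show that case (ii) of Theorem~\ref{thm:alt} has probability zero. For
every open interval $J$ with rational endpoints that meets $\Sigma(A)$, the
equation $E(J)x=0$ defines a proper closed subspace of $\DD$. Hence
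$\Sigma_0=\Sigma(A)$ almost surely, and then the interval in (ii) is one of the
countably many bounded gaps of $\Sigma(A)$. We fix one gap. After shifting and
scaling $A$, which does not affect the iterates, it is $(-1,1)$. It remains to
prove that the set $\X$ of Lemma~\ref{lem:rigid} is null. This set is Borel, since
$\rho_k$ and $\sigma_k$ are continuous on open subsets of $\DD$.

The map $\Psi(y)=R_yy$, where $R_y=(A-\rho(y))^{-1}$, is smooth from the open set
$\{y\in\DD: y\ne0,\ \rho(y)\notin\Sigma(A)\}$ to $\DD$. Its derivative is
\[
d\Psi_y(\varphi)=R_y\bigl(\varphi+d\rho_y(\varphi)R_yy\bigr),\qquad
d\rho_y(\varphi)=\frac{2\re\ip{r(y)}{\varphi}}{\|y\|^2}.
\]
The map $\varphi\mapsto\varphi+d\rho_y(\varphi)R_yy$ is invertible on $\DD$,
because $1+d\rho_y(R_yy)=3\ne0$. The operator $R_y$ maps $\DD$ onto the domain of
$A^2$, which is dense in $\DD$. Thus the derivatives of $\Psi$, and of its
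iterates, have dense range.

Let $\varphi_1,\varphi_2,\dots$ be nonzero Cameron--Martin vectors that are dense
in $\DD$. Given $x\in\X$, choose $k$ with $\sigma_k^2<1+\epsilon^2$, and write
$\Psi^k(x)=cx_k$ with $c>0$. For some $m$, the vector
$\psi=c^{-1}d(\Psi^k)_x(\varphi_m)$ satisfies $\|\psi-q_k\|<1/2$ in the norm of
$\HH$. Let $y(\alpha)$ be the $k$th normalized iterate from $x+\alpha\varphi_m$,
for real $\alpha$. At $\alpha=0$,
\[
\Bigl\|\frac{dy}{d\alpha}\Bigr\|\le\|\psi\|<\frac32,\qquad
\frac{d\rho(y)}{d\alpha}=2\sigma_k\re\ip{q_k}{\psi}>1 .
\]
For small $\alpha\ne0$, we thus have $\|r(y(\alpha))\|^2<1+\epsilon^2$ and
$|\rho(y(\alpha))-\rho_k|>\frac13\|y(\alpha)-x_k\|$. By Lemma~\ref{lem:rigid},
$x+\alpha\varphi_m\notin\X$.

Let $\X_m$ consist of those $x\in\X$ for which $x+\alpha\varphi_m\notin\X$ for
almost all $\alpha$ in some neighborhood of zero. We have shown that
$\X=\bigcup_m\X_m$. Each $\X_m$ is Borel by Fubini's theorem. On a line parallel
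to $\varphi_m$, it is covered by countably many intervals in each of which $\X$
has length zero. Hence every $\X_m$ is null, and so is $\X$.
\end{proof}

In particular, let $A$ have compact resolvent, as the Dirichlet Laplacian on a
bounded domain does. Then the RQI from such a random vector almost surely either
stops at an eigenvalue or converges cubically to an eigenpair. In both cases the
eigenvalue is within $\sqrt2\,\sigma_0$ of $\rho_0$.

\section{Extending the bound to inexact solves}\label{sec:inexact}

We finally consider unit vectors $x_j\in\DD$ with
\begin{equation}\label{eq:inexact}
(A-\rho_j)x_{j+1}=\tau_j(x_j+e_j),\qquad \tau_j>0,\qquad e_j\perp x_j,\qquad
\xi_j=\|e_j\| .
\end{equation}
An approximate solution of $(A-\rho_j)y=x_j$ with residual norm $\zeta<1$ takes
this form after multiplication by a scalar, with
$\xi_j\le\zeta/\sqrt{1-\zeta^2}$.

\begin{theorem}\label{thm:inexact}
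There are absolute constants $\xi_*>0$ and $C$ such that, if $A$ is self-adjoint
and \eqref{eq:inexact} holds with $\xi_j\le\xi_*$ for all $j<k$, then
\[
V_k+\sigma_k\le\sqrt2\,\sigma_0+C\sum_{j<k}\xi_j\sigma_j .
\]
\end{theorem}
\begin{proof}
We take $\theta=1$ and consider one step. All implied constants are absolute.
Since $\ip{x'}{r(x)}=\tau$, we have $\sigma>0$, and $w=\sigma x'/\tau$ has the
form \eqref{eq:w}, with $h$ possibly complex. We keep the definitions
\eqref{eq:scalars} and \eqref{eq:Phi}, and define $L$ and $M$ using $|t|$. Put
$\tilde\sigma=\sigma/(gs^2)$ and $p=sx-\bar tx'$. Then $x'$ and $p$ form an
orthonormal basis of $S$, and
$(A-\rho)x'=\tilde\sigma(\bar tx'+p+se)$. Hence
\begin{equation}\label{eq:err}
|\rho'-\rho-\tilde\sigma\bar t\,|\le s\tilde\sigma\xi,\qquad
\|r(x')-\tilde\sigma p\|\le s\tilde\sigma\xi,\qquad s\tilde\sigma\le\sigma .
\end{equation}
As $\tilde\sigma L=\Phi-\tilde\sigma|t|$, it follows that
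\begin{equation}\label{eq:inexstep}
|\rho'-\rho|+\sigma'\min\{L,\sqrt2\}\le\Phi+(1+\sqrt2)\,\xi\sigma .
\end{equation}
Since $L\ge1$, this suffices for the last step. For the other steps, we show that
\begin{equation}\label{eq:inexclaim}
1+\frac{u(|h'|)}{g'^2}\le\min\{L,\sqrt2\}+O(\xi+\xi').
\end{equation}

This is clear if $L\ge\sqrt2$ or $|h'|\ge2$. Otherwise $gs^2-|t|<\sqrt2$, so
$|t|<4/3$ and $gs^2<3$, and also $\|w'\|\le3g'$. For small $\xi_*$,
\eqref{eq:err} gives $\sigma'=\tilde\sigma(1+O(\xi))$ and $q'=p+O(\xi)$. It also
gives $\bar t=t+O(\xi)$, because $\rho'-\rho$ is real. Now
$(A-\rho')p=s\sigma q-(\rho'-\rho)sx-\bar t\,r(x')$ and $gs^3P_Sq=s^2(x'-tp)$.
As in Lemma~\ref{lem:two}, we obtain
\[
(A-\rho')p=\tilde\sigma\bigl(x'-t(3+|t|^2)p+y+O(\xi)\bigr),\qquad
y\perp S,\quad \|y\|=s^3v .
\]
The inner product of the left-hand side with $w'$ is
$\sigma'\ip{p}{x'+e'}=O(\sigma'\xi')$. Therefore
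$|h'|\ge M-s^3vv'-O(\xi g'+\xi')$. Lemma~\ref{lem:scalar} applies with some
$a=|h'|+O(\xi g'+\xi')$, and \eqref{eq:inexclaim} follows because $u$ is
Lipschitz.

By \eqref{eq:err}, $\sigma'\le2\sigma$. Thus \eqref{eq:inexstep} and
\eqref{eq:inexclaim} give
$|\rho'-\rho|+\Phi'\le\Phi+O(\xi\sigma+\xi'\sigma')$. We sum over the steps and
use $\Phi_0\le\sqrt2\,\sigma_0$.
\end{proof}

\section*{Conclusion}

For a self-adjoint operator, the initial RQ and residual norm confine the entire
exact RQI, with the optimal factor $\sqrt2$ for the Krylov--Weinstein intervals.
The proof combines the projected residuals of \cite{zak} with a relation between
two consecutive steps. It leads to a global convergence theory that needs neither
compactness nor a discrete spectrum. We have not determined the best constant $c$
in the bound $|\lim\rho_k-\rho_0|\le c\,\sigma_0$ for the limit alone.
Example~\ref{ex:out} and Theorem~\ref{thm:alt} show that $1<c\le\sqrt2$.

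\end{document}
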